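# Limits of compact formulations for robust FSO network dimensioning with a single demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bad weather reduces the capacity of FSO (Free Space Optics) links. Nace et al. dimension such networks so that traffic remains routable whenever up to $K$ of the $E$ links lose a fraction $\beta$ of their capacity. Their model lists all failure states. We determine how far it can be compressed for continuous capacities, a common ratio $\beta$, and a single demand. We allow every linear formulation that does not depend on the link costs, with arbitrary auxiliary variables. For $0<\beta<1$ and unrestricted $K$, the best worst-case cost ratio attainable in polynomial size is exactly

$$\alpha^*(\beta)=\frac12\Big(1+\frac1{\sqrt{1-\beta}}\Big).$$

It is attained with $6E+1$ inequalities. Every smaller constant ratio requires $E^{K^\gamma}$ inequalities in the worst case, for some $\gamma>0$, when $K$ is large and $E\ge K^{200}$. For exact formulations and fixed $K$, the worst-case size is $E^{K+1-o(1)}$, so listing the states gives the optimal exponent. No complexity assumption is used.

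*Keywords:* resilient networks, free space optics, partial link failures, robust optimization, extended formulations.

## 1. Introduction

An FSO link responds to fog, rain or snow by switching to a slower modulation scheme, typically losing a quarter or a half of its capacity. Nace et al. [1] model this by a $K$-set, the family of all states with at most $K$ degraded links. They seek the cheapest capacities that carry the traffic in each such state, with unrestricted rerouting.

Their formulation contains a copy of the flow variables for every state. Because of its size, they solve it by cut generation and propose valid inequalities to accelerate convergence. They also give evidence that the separation problem is hard, using many demands and a mixture of reliable and totally failing links. This leaves open whether other variables could give a much smaller formulation, exact or approximate. Partial failures make the approximate question delicate, since multiplying an optimal nominal design by $1/(1-\beta)$ already gives a constant ratio.

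Most earlier work concerns total failures or uncertain demands. Brightwell, Oriolo and Shepherd [2] study capacity reservation for one demand under total failures. The associated feasibility test is network flow interdiction, which is strongly NP-hard [3, 4] and inherits approximation hardness from the densest subgraph problem [5]. Like those reductions, our constructions use the failure budget as a cardinality constraint on a cut. For polyhedral demand uncertainty, constant approximation ratios are ruled out in [6] unless P = NP. These results give neither the attainable ratio under partial failures nor unconditional bounds on formulation size.

The contribution of this paper is to settle both questions for one demand, continuous capacities, a common failure ratio, and cost-independent linear formulations. A single flow suffices for the ratio $\alpha^*(\beta)$ (Proposition 1). No formulation of size $f(K)E^{O(1)}$ achieves a smaller constant ratio, whatever the function $f$ (Proposition 2). For fixed $K$, exact formulations need the exponent $K+1$ of the model in [1] (Proposition 3). Table 1 gives some values. The lower bounds also apply to the problem with many demands, which contains ours as a special case.

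| failure ratio $\beta$ | scaled nominal design, $1/(1-\beta)$ | best polynomial-size formulation, $\alpha^*(\beta)$ |
|---|---|---|
| 0.25 | 1.333 | 1.077 |
| 0.50 | 2 | 1.207 |
| 0.75 | 4 | 1.5 |

Table 1: Cost guarantees for a single demand.

Several tools come from elsewhere. The compact formulation uses the threshold variable of Bertsimas and Sim [7], whose counterpart for total failures is studied in [8]. The lower bounds use nonnegative factorizations [9, 10]. For Proposition 2 we adapt the local distributions on graphs of large girth of Charikar, Makarychev and Makarychev [11]. We also adapt the lifting method of Kothari, Meka and Raghavendra [12], which builds on [13, 14]. The theorem of [12] concerns a particular, totally defined gadget. Ours is only partially defined, so we prove the version we need. Proposition 3 uses the slack function of [15] and a counting argument modeled on [16]. It encodes many bits in each of $K$ choices, as is done in [17] for independent sets.

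Section 2 specifies the problem. Section 3 gives the compact formulation, and Section 4 proves that its ratio is optimal. Section 5 treats exact formulations, Section 6 covers variants of the model, and Section 7 concludes.

## 2. Problem specification

### 2.1. Notation

The network has $E$ bi-directed links. Link $e$ consists of two opposite arcs, each of capacity $y_e\ge0$, and costs $\xi(e)y_e$, where $\xi(e)\ge0$. There is one demand, of volume $h>0$, from node $o$ to node $t$. A *state* is a set $F$ of at most $K$ links, where $K\ge1$. In state $F$, each link $e\in F$ has capacity $(1-\beta)y_e$.

A *cut* is a node set $W$ with $o\in W$ and $t\notin W$. We write $\delta(W)$ for the set of links with exactly one end in $W$, and put

$$\operatorname{cap}(W,F;y)=\sum_{e\in\delta(W)}y_e-\beta\sum_{e\in\delta(W)\cap F}y_e .$$

By the max-flow min-cut theorem, the feasible capacity vectors form the polyhedron

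$$\mathcal C=\{y\ge0:\ \operatorname{cap}(W,F;y)\ge h\text{ for all cuts }W\text{ and states }F\}.$$

The linear relaxation of problem P($K$) of [1] minimizes the cost over $\mathcal C$. We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. For $0<\beta<1$ we put

$$s=\sqrt{1-\beta},\qquad \alpha^*=\frac{1+s}{2s}.$$

### 2.2. Formulations and their size

A *formulation* is a system of linear equations and inequalities in $y$ and any auxiliary variables. Its *size* is the number of inequalities. It is an *$\alpha$-formulation* if its projection $\mathcal Q$ on $y$ satisfies

$$\alpha\,\mathcal C\subseteq\mathcal Q\subseteq\mathcal C ,$$

and it is *exact* if $\alpha=1$. It may depend in any way on the graph, the demand, $K$ and $\beta$.

For every cost vector, optimizing over an $\alpha$-formulation gives a feasible design within a factor $\alpha$ of the optimum. Conversely, any $\mathcal Q\subseteq\mathcal C$ with this property satisfies $\alpha\mathcal C\subseteq\mathcal Q+\mathbb R_+^E$ by separation. It therefore yields an $\alpha$-formulation with $E$ more inequalities. Relaxations by valid inequalities are covered too: if $\mathcal C\subseteq\mathcal Q'\subseteq\mathcal C/\alpha$, take $\mathcal Q=\alpha\mathcal Q'$.

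Our constructions use parallel links, which can be removed by subdividing every link. Equating the capacities of the two halves of each link recovers the original polyhedron and adds no inequality. Lower bounds thus transfer to simple graphs with twice as many links.

**Lemma 1** (see [9, 10])**:** If there is an $\alpha$-formulation of size $\rho$, then there are nonnegative functions $A_j,B_j$ such that, for all $W$, $F$ and $y\in\mathcal C$,

$$\alpha\operatorname{cap}(W,F;y)-h=\sum_{j=0}^{\rho}A_j(W,F)\,B_j(y).$$

*Proof.* The inequality $\operatorname{cap}(W,F;\cdot)\ge h$ is valid for the formulation. By Farkas' lemma, its slack at feasible points is a nonnegative combination of the constant 1 and the slacks of the $\rho$ inequalities. Evaluate this identity at a fixed feasible point projecting to $\alpha y$. □

## 3. A compact formulation

The following problem uses one flow $x$ and one extra variable $\tau$.

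**Problem Q($K$)** (compact approximation of P($K$)):

$$\min\ \textstyle\sum_e\xi(e)y_e\tag{1a}$$
$$x\text{ is a flow of value }h+\beta K\tau\text{ from }o\text{ to }t\tag{1b}$$
$$x_a\le y_e,\qquad x_a\le(1-\beta)y_e+\beta\tau\qquad\text{for each arc }a\text{ of each link }e\tag{1c}$$
$$x\ge0,\qquad\tau\ge0.\tag{1d}$$

**Proposition 1:** For one demand and $0<\beta<1$, constraints (1b)–(1d) are an $\alpha^*$-formulation of size $6E+1$.

*Proof.* Given $y,\tau\ge0$, a suitable flow exists if and only if, for every cut $W$,

$$g_W(y,\tau):=\sum_{e\in\delta(W)}\min\{y_e,\,(1-\beta)y_e+\beta\tau\}-\beta K\tau\ \ge\ h .$$

Choosing the second term of the minimum on $F$ and the first elsewhere gives $g_W(y,\tau)\le\operatorname{cap}(W,F;y)$. Hence $\mathcal Q\subseteq\mathcal C$.

Now let $y\in\mathcal C$ and put $\tau=h/(K(1+s)^2)$, so that

$$\frac{\beta K\tau}{h}=\frac{1-s}{1+s}=\frac{(1-s)^2}{\beta}.$$

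By homogeneity, it suffices to show that $g_W(y,\tau)\ge h-\beta K\tau=h/\alpha^*$ for every $W$. Suppose that $j$ links of $\delta(W)$ have capacity above $\tau$. Let $Y$ be their total capacity and $Y'$ that of the other links of $\delta(W)$. We must prove that

$$Y'+(1-\beta)Y+\beta j\tau\ge h.\tag{2}$$

If $j\le K$, degrading these $j$ links gives (2). Otherwise put $\mu=K/j$. Degrading the $K$ largest links gives $Y'+(1-\beta\mu)Y\ge h$. The left side of (2) is therefore at least

$$h\left(\frac{s^2}{1-\beta\mu}+\frac{(1-s)^2}{\beta\mu}\right)\ge h,$$

by the Cauchy–Schwarz inequality. □

## 4. Optimality of the ratio

**Proposition 2:** Let $0<\beta<1$ and $1\le\alpha<\alpha^*$. There are $\gamma>0$ and $K_0$ with the following property. For all $K\ge K_0$ and $E\ge K^{200}$, some network with one demand and at most $E$ links has no $\alpha$-formulation of size less than $E^{K^\gamma}$.

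We start from a core network with one cut of many thin links and another of about $(1+s)K$ thick links. A mixture of these cuts would retain only about $1/\alpha^*$ of the required capacity, but an expander placed between them makes mixed cuts expensive. We show that this expense is invisible locally. We then overlay many copies of the core so that no small formulation can certify it.

### 4.1. The core network

Put $\varepsilon=(1-\alpha/\alpha^*)/4$ and $\Lambda=2/s^3$. Choose integers $k\ge3$ and $p\ge1$ with

$$\frac pk<\frac1{1+s},\qquad \alpha\Big(1-(1-s)\frac pk\Big)\le1-3\varepsilon,\qquad\frac{6\alpha\Lambda}{\sqrt k}\le\varepsilon.\tag{3}$$

This is possible because the left side of the middle inequality tends to $1-4\varepsilon$ as $p/k\to1/(1+s)$. Throughout Section 4, constants depend only on $\alpha$ and $\beta$, and $K$ is sufficiently large.

For every prime $q_0\equiv1\pmod{20}$ there is a 6-regular graph $H$ on $n=q_0(q_0^2-1)/2$ vertices, with girth at least $2\log_5q_0$ and second eigenvalue at most $2\sqrt5$ [18]. The eigenvalue bound implies that every vertex set $T$ satisfies

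$$|\delta_H(T)|\ge\tfrac12\min\{|T|,\,n-|T|\}.\tag{4}$$

By the prime number theorem for arithmetic progressions, we can choose $q_0\equiv1\pmod{20k}$ so that $(1+s)K\le n\le Kk/p$. Then $m=n/k$ is an integer and $mp\le K$.

The *core* consists of $H$, the nodes $o$ and $t$, and the following capacities.

- Every edge of $H$ has capacity $\Lambda$.
- Every vertex of $H$ is joined to $o$ by $\lceil1/\varepsilon\rceil$ equal parallel links of total capacity 1.
- Every vertex of $H$ is joined to $t$ by a path, called its *tunnel*, whose links have capacity $1/s$. The tunnels have arbitrary lengths and their own inner nodes.

**Lemma 2:** The core capacities are feasible for $h=(1-\varepsilon)n$.

*Proof.* Fix a cut and a state, and let $T$ be the set of vertices of $H$ in the cut. The links at $o$ contribute at least $n-|T|-\varepsilon n$. The tunnels contribute at least $(|T|-\beta K)/s$. By (4), the edges of $H$ contribute at least $\min\{|T|,n-|T|\}/s$. Each of the three contributions is also nonnegative.

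If $|T|\le n/2$, the first and third sum to at least $h$. Otherwise the second and third sum to at least $(n-\beta K)/s\ge n$. □

### 4.2. Local distributions

Let $L=\lfloor(\log n)/10\rfloor$. The girth of $H$ exceeds $2L$, and each vertex has at most $6^L<m$ other vertices at distance less than $L$. The Hajnal–Szemerédi theorem [19] states that a graph of maximum degree less than $m$ has a proper $m$-coloring whose class sizes differ by at most one. We can therefore label the vertices of $H$ by $[m]\times[k]$ so that the vertices of each *group* $\{i\}\times[k]$ are at pairwise distance at least $L$.

Let $\Sigma$ be the family of $p$-element subsets of $[k]$. For $z\in\Sigma^m$ put $T(z)=\{(i,a):a\in z_i\}$. For a function $\omega:\Sigma^m\to\mathbb R$, let $\|\omega\|_1=\sum_z|\omega(z)|$. Its *marginal* $\omega_I$ is obtained by summing over the coordinates outside $I$.

**Lemma 3:** There is a constant $\gamma_0>0$ such that, for $r=\lfloor n^{\gamma_0}\rfloor$, some $\omega:\Sigma^m\to\mathbb R$ has the following properties:

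1. $\omega_I$ is a probability distribution whenever $|I|\le r$;
2. $\|\omega\|_1\le n^r$;
3. $\sum_z\omega(z)\,|\delta_H(T(z))|\le6n/\sqrt k$.

*Proof.* Choose $\zeta\in(0,1)$ so close to 1 that two jointly Gaussian standard variables with correlation $\zeta^2$ lie on opposite sides of their $(p/k)$-quantile with probability at most $1/\sqrt k$. Put $\gamma_0=\min\{1/2,\log(1/\zeta)/40\}$. For large $n$,

$$L(kr)^3\zeta^L\le1-\zeta.\tag{5}$$

Let $d$ denote distance in $H$. Put $\Gamma^0_{vw}=\zeta^{d(v,w)}$ if $d(v,w)<L$, and $\Gamma^0_{vw}=0$ otherwise. Let $\Gamma=\zeta\Gamma^0+(1-\zeta)\mathrm{Id}$. We claim that $\Gamma$ is positive semidefinite on every set $U$ of at most $kr$ vertices.

Let $H_U$ be the union of $U$ and all paths of length less than $L$ between its members. By the girth bound, $H_U$ has at most $L|U|^2$ vertices. Keep each of its edges independently with probability $\zeta$, and let $\Gamma^1_{vw}$ be the probability that $v,w\in U$ remain connected. The matrix $\Gamma^1$ is an average of matrices of equivalence relations, so it is positive semidefinite.

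The probability of a connection by a path shorter than $L$ is exactly $\Gamma^0_{vw}$. Any other connection includes a surviving path of length exactly $L$ starting at $v$, and such a path is determined by its other end. Hence

$$0\le\Gamma^1_{vw}-\Gamma^0_{vw}\le L|U|^2\zeta^L.$$

By (5), the difference of the two matrices on $U$ has norm at most $1-\zeta$. This proves the claim.

For $|I|\le r$, draw a centered Gaussian vector on $I\times[k]$ with covariance $\Gamma$. Within each group its entries are independent standard Gaussians. Let $z_i$ be the set of positions of the $p$ smallest entries in group $i$. This defines distributions $\pi_I$ on $\Sigma^I$ that agree on common marginals.

In each group, compare $z_i$ with the set of positions whose entries are below the $(p/k)$-quantile. One of these sets contains the other. The second has binomial size with mean $p$, so their symmetric difference has expected size at most $\sqrt k/2$. By symmetry, a given vertex lies in it with probability at most $1/(2\sqrt k)$. Adjacent vertices have correlation $\zeta^2$. Thus each edge is cut with probability at most $2/\sqrt k$ under the distribution of its two groups.

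Extend each $\pi_J$ to a distribution $\bar\pi_J$ on $\Sigma^m$ by giving all other coordinates one fixed value, and define

$$\omega=\sum_{|I|\le r}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\bar\pi_J .$$

Consider its marginal on a set $I_0$ with $|I_0|\le r$. If $I$ contains some $i\notin I_0$, the terms for $J$ and $J\cup\{i\}$ cancel. The terms with $I\subseteq I_0$ sum to $\pi_{I_0}$ by Möbius inversion. This proves property 1, and property 3 follows by summing over the $3n$ edges. Finally, $\|\omega\|_1\le\sum_{j\le r}(2m)^j\le(2m+1)^r\le n^r$. □

### 4.3. A rectangle inequality

Let $\Omega$ be a finite set. Inner products and norms on $\Omega$ and its powers refer to the uniform probability measure, and $\Pi$ denotes the averaging operator on $\Omega$.

For each $\sigma\in\Sigma$, let $\nu_\sigma$ be a distribution of pairs $(u,\ell)\in\Omega^2$ with uniform marginals. Define the contraction $P_\sigma$ by $\langle a,P_\sigma b\rangle=\mathbb E_{\nu_\sigma}a(u)b(\ell)$. Suppose that every $N_\sigma=P_\sigma-\Pi$ has norm at most $\lambda$. Vector subscripts denote tensor products, and we put

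$$\Phi_\omega(A,B)=\sum_z\omega(z)\,\langle A,P_zB\rangle .$$

We identify sets with their indicator functions.

**Lemma 4:** Let $\theta\ge1$, $R=1+m\log|\Omega|$ and $\eta=\lambda+\sqrt{R/\theta}$. Assume that $4m\theta\lambda\le1$ and $5m\eta\le\kappa\le1$. If all marginals of $\omega$ on fewer than $r$ coordinates are nonnegative, then for all $X,Y\subseteq\Omega^m$,

$$\Phi_\omega(X,Y)\ge-\kappa^r\|\omega\|_1\|X\|\,\|Y\|.$$

*Proof.* Keeping the parameters fixed, we prove the statement for all integers $r$ by induction on the number $m'\le m$ of coordinates. For $r\le0$ it holds because every $P_z$ is a contraction. Let $r\ge1$. For $m'=0$ the statement is immediate, since then $\omega\ge0$.

For a function $A$, let $A_I$ be its average over the coordinates outside $I$. Call a set *spread* if its indicator satisfies $A_I\le(2\theta)^{|I|}A_\emptyset$ for all $I$.

*Step 1: decomposition.* Let $A$ be the indicator of $X$. Call $u\in X$ *heavy* if $A_I(u)>\theta^{|I|}A_\emptyset$ for some $I$. Move each heavy $u$ to a part $X_I$, where $I\ne\emptyset$ maximizes $\theta^{-|I|}A_I(u)$.

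The indicator $A'$ of the remaining set satisfies $A'_I\le\theta^{|I|}A_\emptyset$ everywhere. If that set is empty or has at least half of the points, it is spread, and we call it $X_\emptyset$. Otherwise we repeat the procedure on it, adding to the same parts $X_I$. This ends after at most $R$ rounds.

A point moved to $X_I$ in a given round has its $I$-coordinates in

$$\{u_I:\ A_I(u_I)>0\text{ and }A_I(u_I)\ge\theta^{|J|}A_{I\setminus J}(u_{I\setminus J})\text{ for all }J\subseteq I\},$$

where $A$ is the indicator used in that round. For each fixed $u_{I\setminus J}$, this set has density at most $\theta^{-|J|}$ in $\Omega^J$, by Markov's inequality. Let $U_I$ be the union of these sets over all rounds. Its corresponding densities are at most $(R/\theta)^{|J|}$.

By the Cauchy–Schwarz inequality, averaging a function $a$ supported on $U_I$ over the coordinates in $J$ gives a function of norm at most $(R/\theta)^{|J|/2}\|a\|$. Expanding $P_{z_I}=\bigotimes_{i\in I}(\Pi+N_{z_i})$, we obtain for such $a$ and every $b$

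$$|\langle a,P_{z_I}b\rangle|\le\eta^{|I|}\|a\|\,\|b\|.\tag{6}$$

Decompose $Y$ in the same way. Then

$$\Phi_\omega(X,Y)=\Phi_\omega(X_\emptyset,Y_\emptyset)+\sum_{I\ne\emptyset}\Phi_\omega(X_I,Y)+\sum_{I\ne\emptyset}\Phi_\omega(X_\emptyset,Y_I).\tag{7}$$

Put $\Delta=\kappa^r\|\omega\|_1\|X\|\|Y\|$. We show that each of the three terms is at least $-\Delta/4$, using

$$\sum_{I\ne\emptyset}(\eta/\kappa)^{|I|}\le e^{1/5}-1<\tfrac14.\tag{8}$$

*Step 2: the spread parts.* Let $A,B$ be the indicators of $X_\emptyset,Y_\emptyset$. Expanding $P_z$ gives

$$\Phi_\omega(A,B)=\sum_I\sum_{z_I}\omega_I(z_I)\,\langle A_I,N_{z_I}B_I\rangle .$$

We have $\|A_I\|^2\le(2\theta)^{|I|}A_\emptyset^2$, and likewise for $B$. For $|I|<r$, the marginal $\omega_I$ is nonnegative with total mass $\omega_\emptyset$. These terms therefore sum to at least

$$\omega_\emptyset A_\emptyset B_\emptyset\Big(1-\sum_{I\ne\emptyset}(2\theta\lambda)^{|I|}\Big)\ge\omega_\emptyset A_\emptyset B_\emptyset\,(2-e^{1/2})\ge0.$$

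A set with $|I|\ge r$ contributes at least $-\lambda^{|I|}\|\omega\|_1\|X\|\|Y\|\ge-(\eta/\kappa)^{|I|}\Delta$. Now apply (8).

*Step 3: the other parts.* Fix $I\ne\emptyset$ and $z_I$. The slice $\omega(z_I,\cdot)$ has nonnegative marginals on fewer than $r-|I|$ coordinates. Let $a(u_I)$ be the norm of the section of $X_I$ at $u_I$, and let $b(\ell_I)$ be the norm of the section of $Y$ at $\ell_I$. Then $a$ is supported on $U_I$, $\|a\|\le\|X\|$ and $\|b\|=\|Y\|$. Applying the induction hypothesis to the sections, and then (6), gives

$$\Phi_\omega(X_I,Y)\ge-\kappa^{r-|I|}\sum_{z_I}\|\omega(z_I,\cdot)\|_1\,\langle a,P_{z_I}b\rangle\ge-(\eta/\kappa)^{|I|}\Delta .$$

By (8), the second term of (7) is at least $-\Delta/4$. The third is symmetric. □

### 4.4. The full network

To apply Lemma 1, we must name a cut and a state without knowing which copy of the core carries the capacity. An incidence structure makes this possible.

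Choose a prime $q\equiv1\pmod{|\Sigma|}$ between $E^{1/5}/2$ and $E^{1/5}$. Since $E\ge K^{200}$ and $n=O(K)$, we have $q\ge n^{30}$. Take two copies of $\Omega=\mathbb F_q^2$, whose elements we call *points* and *lines*. A point $u$ lies on a line $\ell$ if $u-\ell=(x,x^2)$ for some $x\ne0$. Two distinct points lie on at most one common line, because a nonzero difference $(x-x',x^2-x'^2)$ determines $x$ and $x'$.

Identify $\Sigma$ with the set of cosets of the subgroup of index $|\Sigma|$ in $\mathbb F_q^*$. For an incident pair, let $\chi(u,\ell)\in\Sigma$ be the coset of $x$. Let $\nu_\sigma$ be uniform on the incident pairs with $\chi(u,\ell)=\sigma$. Its marginals are uniform.

Each $P_\sigma$ is a convolution operator. Its eigenvalues on nontrivial characters are the averages, over $x$ in the coset $\sigma$, of $\exp(2\pi\mathrm i(c_1x+c_2x^2)/q)$ with $(c_1,c_2)\ne0$. Weil's bound [20] states that the complete exponential sum of a nonconstant polynomial of degree $d<q$ over $\mathbb F_q$ has modulus at most $(d-1)\sqrt q$. Substituting $x=x_0w^{|\Sigma|}$, with $x_0$ in the coset and $w\in\mathbb F_q^*$, shows that we may take

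$$\lambda=4|\Sigma|/\sqrt q.\tag{9}$$

The network is built from $o$, $t$ and the following parts.

1. For each $i\in[m]$, point $u$ and $j\in[k]$, there is a *shared link* $(i,u,j)$. It has its own two end nodes, called its entry and its exit.
2. For each $i\in[m]$, line $\ell$ and $a\in[k]$, there is a node $v(i,\ell,a)$, joined to $o$ by $\lceil1/\varepsilon\rceil$ parallel links.
3. For each edge $\{(i,a),(i',a')\}$ of $H$ and all lines $\ell,\ell'$, a link joins $v(i,\ell,a)$ to $v(i',\ell',a')$.
4. For each incident pair $(u,\ell)$, fix a permutation $\varphi_{u\ell}$ of $[k]$ mapping $\chi(u,\ell)$ onto $[p]$. Each node $v(i,\ell,a)$ has a tunnel to $t$ that visits the points of $\ell$ in a fixed order. At point $u$ it traverses the shared link $(i,u,\varphi_{u\ell}(a))$ from entry to exit. Its other links are new and belong to it alone.

There are $O(nq^4)$ links, which is at most $q^5\le E$ even after subdivision. The demand is $h=(1-\varepsilon)n$.

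*Capacity vectors.* Let $\ell=(\ell_1,\dots,\ell_m)$ be a vector of lines. The nodes $v(i,\ell_i,a)$, their links to $o$, the links among them and their tunnels form a copy of the core. Let $y^\ell$ have the core capacities on this copy and be zero elsewhere. By Lemma 2, $y^\ell\in\mathcal C$.

*Cuts and states.* Let $u=(u_1,\dots,u_m)$ be a vector of points. The state $F^u$ consists of the $mp\le K$ shared links $(i,u_i,j)$ with $j\le p$. The cut $W^u$ consists of $o$ and the following nodes. For each $i$, each line $\ell'$ through $u_i$ and each $a\in\chi(u_i,\ell')$, it contains the nodes of the tunnel of $v(i,\ell',a)$, from its first node up to and including the entry of its shared link at $u_i$.

**Lemma 5:** If $u_i$ lies on $\ell_i$ and $z_i=\chi(u_i,\ell_i)$ for every $i$, then

$$\operatorname{cap}(W^u,F^u;y^\ell)=n-(1-s)mp+\Lambda|\delta_H(T(z))|.$$

*Proof.* We determine which nodes of the copy of the core lie in $W^u$. The node $v(i,\ell_i,a)$ does so exactly when $a\in z_i$. Consider an end of a shared link of group $i$ at a point $u'\ne u_i$ of $\ell_i$. It can enter $W^u$ only through a line containing both $u'$ and $u_i$, and that line is $\ell_i$. At $u_i$ itself, $W^u$ contains exactly the entries of the links with $j\le p$.

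Hence the tunnel of $v(i,\ell_i,a)$ is not cut if $a\notin z_i$. If $a\in z_i$, it is cut exactly once, in a degraded link. The tunnels contribute $mp(1-\beta)/s=mps$, the links at $o$ contribute $n-mp$, and the copy of $H$ contributes the last term. □

### 4.5. Proof of Proposition 2

Suppose that the network has an $\alpha$-formulation of size $\rho$. By Lemma 1,

$$M(u,\ell):=\alpha\operatorname{cap}(W^u,F^u;y^\ell)-h=\sum_{j=0}^{\rho}A_j(u)B_j(\ell)$$

for all $u,\ell\in\Omega^m$, with $A_j,B_j\ge0$. Take $\omega$ and $r$ from Lemma 3. By Lemma 5, $M$ is constant on the support of $\bigotimes_i\nu_{z_i}$ for each $z$. Together with (3), this gives

$$\sum_{j=0}^{\rho}\Phi_\omega(A_j,B_j)\le\alpha\Big(n-(1-s)mp+\frac{6\Lambda n}{\sqrt k}\Big)-(1-\varepsilon)n\le-\varepsilon n.\tag{10}$$

Put $\theta=q^{1/3}$ and $\kappa=q^{-1/10}$. By (9) and $m\le q^{1/30}$, we have $m\theta\lambda=O(q^{-2/15})$ and $m\eta=O(q^{-7/60}\sqrt{\log q})$. Thus Lemma 4 applies, and for all sets $X,Y$,

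$$\Phi_\omega(X,Y)\ge-(\kappa n)^r\ge-q^{-r/15}.$$

The total capacity of $y^\ell$ is $O(nq)$, so all entries of $M$ are at most $q^2$. Consequently $(\max A_j)(\max B_j)\le q^2$. Writing $A_j$ and $B_j$ as integrals of the indicators of their upper level sets, we obtain

$$\Phi_\omega(A_j,B_j)\ge-q^{2-r/15}.$$

Now (10) yields $\rho+1\ge\varepsilon n\,q^{r/15-2}$. Since $E\le q^6$ and $r\ge K^{\gamma_0}-1$, the proposition follows with $\gamma=\gamma_0/2$. □

**Corollary:** For one demand and $0<\beta<1$, the smallest constant $\alpha$ for which all networks and all $K$ admit $\alpha$-formulations of size polynomial in $E$ is $\alpha^*(\beta)$. The same holds if size $f(K)E^{c}$ is allowed, for any function $f$ and constant $c$.

*Proof.* Proposition 1 attains $\alpha^*$. For $\alpha<\alpha^*$, fix $K\ge K_0$ with $K^\gamma>c$ in Proposition 2 and let $E$ grow. □

## 5. Size of exact formulations

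For one demand, the model of [1] has $O(E)$ inequalities per state, and hence size $O(E^{K+1})$. We show that this exponent cannot be lowered.

**Proposition 3:** Let $0<\beta\le1$ and $0<\varepsilon<1$. For all sufficiently large $E$ and all $1\le K\le E^{\varepsilon/6}$, some network with one demand and at most $E$ links has no exact formulation of size less than $E^{(1-\varepsilon)(K+1)}$.

### 5.1. A covering bound

For $x\in[q_1]\times\dots\times[q_m]$ and $Z=(Z_1,\dots,Z_m)$ with $Z_i\subseteq[q_i]$, let $N(x,Z)=|\{i:x_i\in Z_i\}|$. A *rectangle* is the product of a set of vectors $x$ and a set of vectors $Z$. It is *valid* if it contains no pair with $N=1$.

**Lemma 6:** Covering all pairs with $N=0$ requires at least $\prod_i q_i/(2+2\log q_i)$ valid rectangles.

*Proof.* There are $\prod_iq_i2^{q_i-1}$ such pairs. We show by induction on $m$ that a valid rectangle $\mathcal X\times\mathcal Z$ contains at most $\prod_i2^{q_i}(1+\log q_i)$ of them. The case $m=0$ is trivial.

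Let $q=q_m$. For vectors $x',Z'$ on the first $m-1$ coordinates, put $A(x')=\{c:(x',c)\in\mathcal X\}$ and $B(Z')=\{C:(Z',C)\in\mathcal Z\}$. For $c\in[q]$ and $C\subseteq[q]$, define

$$\mathcal R_c=\{x':c\in A(x')\}\times\{Z':\text{some member of }B(Z')\text{ omits }c\},$$
$$\mathcal R_C=\{x':A(x')\not\subseteq C\}\times\{Z':C\in B(Z')\}.$$

These rectangles are valid, since each of their pairs extends to a pair of $\mathcal X\times\mathcal Z$ with the same $N$.

Suppose that $N(x',Z')=0$ and that $A=A(x')$ and $B=B(Z')$ are nonempty. By validity, every member of $B$ is disjoint from $A$. Hence $(x',Z')$ lies in $|A|$ rectangles $\mathcal R_c$ and in $|B|$ rectangles $\mathcal R_C$, and $|B|\le2^{q-|A|}$. Distinguishing whether $|A|>\log q$, we bound its number of extensions by

$$|A||B|\le\frac{2^q}{q}|A|+(\log q)|B|.$$

Sum over $(x',Z')$, and apply the induction hypothesis to the $q$ rectangles $\mathcal R_c$ and the $2^q$ rectangles $\mathcal R_C$. □

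### 5.2. Proof of Proposition 3

Take integers $b\ge1$ and $q\ge2$, and put $Q=q^b$. Each degraded link will select one of $Q$ words, and the cut will make one further choice among $Q$ positions.

*The network.* Besides $o$ and $t$, there are three kinds of nodes:

- *selectors* $a_{iw}$, for $i\in[K]$ and $w\in[q]^b$;
- *digits* $d_{ijc}$, for $i\in[K]$, $j\in[b]$ and $c\in[q]$;
- *chain nodes* $g_1,\dots,g_{Q-1}$.

Each of these nodes is joined to $o$ and to $t$, and each selector has a second link to $o$. Every digit is joined to every selector and every chain node. Consecutive chain nodes are joined. After subdivision there are at most $20K^2bq^{b+1}$ links.

The name of a node will also denote the binary variable that equals 1 when the node is in $W$. Put $g_0=1$, $g_Q=0$ and

$$S_i=\sum_wa_{iw},\qquad S=\sum_iS_i,\qquad D_i=\sum_{j,c}d_{ijc},\qquad D=\sum_iD_i.$$

A vector $x=(x_0,(x_{ij}))\in[Q]\times[q]^{Kb}$ defines a *regular* cut $W^x$. It consists of $o$, the selectors $a_{iw}$ with $w=(x_{i1},\dots,x_{ib})$, the digits $d_{ijx_{ij}}$, and the chain nodes $g_c$ with $c<x_0$. Let $F^x$ consist of the links from these $K$ selectors to $t$.

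*A quadratic function.* Fix $Z=(Z_0,(Z_{ij}))$ with $Z_0\subseteq[Q]$ and $Z_{ij}\subseteq[q]$. Define

$$N_0=\sum_{c\in Z_0}(g_{c-1}-g_c),\qquad N_a=\sum_{i,w}|\{j:w_j\in Z_{ij}\}|\,a_{iw},\qquad N_d=\sum_{i,j}\sum_{c\in Z_{ij}}d_{ijc},$$

and

$$\begin{aligned}
f_1&=\sum_{i,w,j}a_{iw}(1-d_{ijw_j})+\sum_{c=1}^{Q-2}g_{c+1}(1-g_c),\\
f_2&=\sum_i(K-S+S_i)D_i-Kb,\\
f_3&=N_aN_d+2N_0N_d-N_0-2N_d+1-b(S-K)D-2(D-Kb)\sum_{c=1}^{Q-1}g_c .
\end{aligned}$$

In each of these polynomials, every quadratic monomial corresponds to a link and has a nonpositive coefficient. For $f_3$, the last two terms ensure this. On $W^x$ we have $f_1=f_2=0$ and $f_3=(N(x,Z)-1)^2$.

Consider any cut with $S=K$. Always $f_1\ge0$. If $f_1=0$, the chain variables are monotone and the cut contains all digits of its selectors. Then $f_2=\sum_iS_i(D_i-b)\ge0$. Two distinct words need more than $b$ digits, so equality forces $S_i=1$ and $D_i=b$ for every $i$. In that case the cut is regular.

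Choose $\Lambda_2>\max|f_3|$ and then $\Lambda_1>\max|\Lambda_2f_2+f_3|$. Since $f_1$ and $f_2$ are integer-valued, $f=\Lambda_1f_1+\Lambda_2f_2+f_3$ is nonnegative on all cuts with $S=K$.

*Capacities.* We represent $f$ by link weights in the classical way [21]. For binary variables, $-vv'=(|v-v'|-v-v')/2$. The quadratic terms therefore become nonnegative link weights plus linear terms. Up to a constant, a linear term $cv$ is represented by weight $c$ on the link from $v$ to $t$, or by weight $-c$ on a link from $v$ to $o$. Use the second option for selectors and the nonnegative option for other nodes. This gives weights $y^Z$ and a constant $c_Z$ with

$$\sum_{e\in\delta(W)}y^Z_e=f(W)+c_Z .$$

These weights vanish on the links between selectors and $t$. They can be negative only on the links between selectors and $o$.

Let $y^0$ equal 1 on each link between a selector and $o$, equal $2+\beta$ on each link between a selector and $t$, and vanish elsewhere. If $j$ of these three links of a selector are degraded, the selector contributes at least $2-(\beta+\beta^2)j$ to $\operatorname{cap}(W,F;y^0)$. Equality holds in exactly two cases:

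- $j=0$ and the selector is outside $W$;
- $j=1$, the selector is in $W$, and its link to $t$ is degraded.

Thus $\operatorname{cap}(W,F;y^0)\ge h_0:=2KQ-(\beta+\beta^2)K>0$. Equality holds exactly when $S=K$ and $F$ consists of the links to $t$ of the selectors in $W$. Call such pairs $(W,F)$ *tight*.

For a sufficiently small $\mu>0$, the vector $y=y^0+\mu y^Z$ is nonnegative and $h_Z=h_0+\mu c_Z$ is positive. The difference $\operatorname{cap}(W,F;y)-h_Z$ then equals $\mu f(W)\ge0$ on tight pairs and is positive on all others. Hence $y/h_Z\in\mathcal C$ for the demand $h=1$. Its slack at $(W^x,F^x)$ is $(\mu/h_Z)(N(x,Z)-1)^2$.

*The bound.* Given an exact formulation of size $\rho$, apply Lemma 1 to these slacks. The supports of the $\rho+1$ products are valid rectangles covering all pairs with $N=0$. By Lemma 6,

$$\rho+1\ge\frac{Q}{2+2\log Q}\Big(\frac q{2+2\log q}\Big)^{Kb}\ge\Big(\frac q{2+2\log q}\Big)^{(K+1)b}.$$

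Fix $b$ with $b/(b+1)>1-\varepsilon/3$, and put $q=\lfloor(E/(20K^2b))^{1/(b+1)}\rfloor$. Since $K^2\le E^{\varepsilon/3}$, for large $E$ we have

$$\Big(\frac q{2+2\log q}\Big)^b\ge E^{1-2\varepsilon/3-o(1)}\ge2E^{1-\varepsilon}.$$

The proposition follows. □

## 6. Modifications of the model

### 6.1. Undirected and directed links

For one demand, undirected links give the same polyhedron $\mathcal C$, so all results hold unchanged. For directed links, the proof of Proposition 1 applies with $\delta(W)$ read as the set of arcs leaving $W$. For the lower bounds, replace each link by two opposite arcs and equate their capacities. At most one of the two arcs leaves any cut, so this recovers $\mathcal C$. Both proofs absorb the factor 2 in the number of links.

### 6.2. Demands with a common origin

Suppose that $D$ demands start at $o$, as with traffic from a gateway. By the max-flow min-cut theorem, they are routable in a state if and only if, for each nonempty subset of them, its total volume can be sent from $o$ to its merged destinations. The feasible set is therefore an intersection of $2^D-1$ single-demand polyhedra.

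Imposing (1b)–(1d) for each subset, with separate variables $x$ and $\tau$, gives an $\alpha^*$-formulation of size at most $2^D(6E+1)$. Thus $\alpha^*$ remains the optimal ratio for polynomial-size formulations with $O(\log E)$ demands from a common origin.

## 7. Concluding remarks and future work

For one demand, continuous capacities and a common partial failure ratio, a single flow achieves the best worst-case cost ratio available to cost-independent linear formulations of polynomial size. At $\beta=0.25$, the guaranteed overhead is about 7.7%. For fixed $K$, exactness requires the same exponent as listing every state.

The lower bounds do not cover methods that choose their inequalities after seeing the costs, such as the cut generation algorithm of [1]. Three questions remain open here.

- What is the optimal ratio for polynomial-size formulations with arbitrary demands? Proposition 2 and scaling of the nominal design place it between $\alpha^*(\beta)$ and $1/(1-\beta)$.
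- What is the best exponent $\gamma$ in Proposition 2, as a function of $\alpha$ and $\beta$?
- What replaces $\alpha^*(\beta)$ for the uncertainty sets with several failure ratios proposed in Section 6.3 of [1]?

## References

[1] D. Nace, M. Pióro, M. Poss, F. D'Andreagiovanni, I. Kalesnikau, M. Shehaj, A. Tomaszewski, An optimization model for robust FSO network dimensioning, Optical Switching and Networking 32 (2019).

[2] G. Brightwell, G. Oriolo, F. B. Shepherd, Reserving resilient capacity in a network, SIAM Journal on Discrete Mathematics 14 (2001).

[3] R. K. Wood, Deterministic network interdiction, Mathematical and Computer Modelling 17 (1993).

[4] C. A. Phillips, The network inhibition problem, in: Proc. STOC, 1993.

[5] S. R. Chestnut, R. Zenklusen, Hardness and approximation for network flow interdiction, arXiv:1511.02486.

[6] Y. Al-Najjar, W. Ben-Ameur, J. Leguay, On the approximability of robust network design, arXiv:2009.12291.

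[7] D. Bertsimas, M. Sim, The price of robustness, Operations Research 52 (2004).

[8] D. Bertsimas, E. Nasrabadi, J. B. Orlin, On the power of randomization in network interdiction, arXiv:1312.3478.

[9] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43 (1991).

[10] G. Braun, S. Fiorini, S. Pokutta, D. Steurer, Approximation limits of linear programs (beyond hierarchies), arXiv:1204.0957.

[11] M. Charikar, K. Makarychev, Y. Makarychev, Integrality gaps for Sherali–Adams relaxations, in: Proc. STOC, 2009.

[12] P. K. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, arXiv:1610.02704.

[13] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, Rectangles are nonnegative juntas, SIAM Journal on Computing 45 (2016).

[14] S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer, Approximate constraint satisfaction requires large LP relaxations, Journal of the ACM 63 (2016).

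[15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, Journal of the ACM 62 (2015).

[16] V. Kaibel, S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, Discrete & Computational Geometry 53 (2015).

[17] J. Gajarský, P. Hliněný, H. R. Tiwary, Parameterized extension complexity of independent set and related problems, arXiv:1511.08841.

[18] A. Lubotzky, R. Phillips, P. Sarnak, Ramanujan graphs, Combinatorica 8 (1988).

[19] A. Hajnal, E. Szemerédi, Proof of a conjecture of P. Erdős, in: Combinatorial Theory and Its Applications II, North-Holland, 1970.

[20] R. Lidl, H. Niederreiter, Finite Fields, 2nd edition, Cambridge University Press, 1997.

[21] J.-C. Picard, H. D. Ratliff, Minimum cuts and related problems, Networks 5 (1975).
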